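# Multiple-Play Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays $m$ out of $K$ arms in each of $T$ rounds against an oblivious adversary, and pays for every arm that it replaces. The known upper and lower regret bounds for this problem differ by polynomial factors in $m$, under both semi-bandit and bandit feedback. We determine the minimax regret in both models, up to logarithmic factors, for all $m$, $K$, $T$, and switching costs. For unit costs and $m\le K/2$, the semi-bandit rate is $\sqrt{mKT}+K^{1/3}T^{2/3}$. Thus the $T^{2/3}$ term does not grow with the number of plays. This improves the best known upper bound by a factor of $m^{2/3}$ at long horizons and rules out a previously stated lower bound. The proof splits the variance of the loss estimates into a part shared by all arms, which concurrent observations remove, and an arm-specific part, which the agent recovers by betting on it. Under bandit feedback, the shared part cannot be removed, and the rate is $m^{4/3}K^{1/3}T^{2/3}$.

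## 1 INTRODUCTION

A *multiple-play bandit* (Uchiya et al., 2010; Kale et al., 2010) is a repeated game in which an agent selects $m$ out of $K$ arms per round and suffers the sum of their losses. Under *semi-bandit feedback*, it sees the loss of each selected arm. Under *bandit feedback*, it sees only the sum. The arms could be products on a shelf or files in a cache. In such applications, replacing an arm is not free, and so the agent also pays a *switching cost* for each replacement.

With one play, switching costs are well understood. They raise the minimax regret from $\sqrt{KT}$ to $\tilde\Theta(K^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014), and even the logarithmic factor is now known (Gan, 2026). Dong and Tan (2024) studied multiple plays and left a polynomial gap in $m$ in each feedback model. We close both gaps. The table shows the rates for unit costs, $m\le K/2$, and $T\ge mK$, without logarithmic factors.

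| Feedback | Earlier upper bound | Earlier stated lower bound | Minimax rate (this work) |
|---|---|---|---|
| Semi-bandit | $m^{2/3}K^{1/3}T^{2/3}$ | $m^{1/3}K^{1/3}T^{2/3}$ | $\sqrt{mKT}+K^{1/3}T^{2/3}$ |
| Bandit | $m^{4/3}K^{1/3}T^{2/3}$ | $m^{2/3}K^{1/3}T^{2/3}$ | $m^{4/3}K^{1/3}T^{2/3}$ |

At long horizons, the semi-bandit rate is below both earlier bounds. To see why, recall what makes one play hard. The adversary adds the same slowly varying noise to all arms, so the agent can compare two arms only by switching between them. With several plays, the agent can observe competing arms side by side, and the shared noise cancels. The adversary could give each arm its own slowly varying noise instead. But such noise is predictable, and the agent can profit from it. The only hard situation left is when all but a constant number of plays are committed to particular arms, and this is essentially a single-play problem.

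Section 2 defines the game and Section 3 presents our semi-bandit algorithm. Section 4 develops the variance decomposition behind it, and the hierarchical Gaussian losses behind our lower bounds. Section 5 states the regret bounds and Section 6 compares them to prior work. Proofs that are not in the main text are in the appendix.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$. The indicator vector of a set $A$ is $1_A$, the all-ones vector is $\mathbf 1$, and the $j$-th basis vector is $e_j$. The letters $c$ and $C$ denote positive universal constants, whose values may change between uses. A tilde in asymptotic notation hides factors logarithmic in $K$ and $T$.

Fix integers $1\le m<K$ and $T\ge2$, and a switching cost $\lambda\ge0$. Before the game, the adversary chooses losses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, the agent selects any set $A_t\subseteq[K]$ of size $m$. It observes $(\ell_{t,i})_{i\in A_t}$ under semi-bandit feedback and $\langle 1_{A_t},\ell_t\rangle$ under bandit feedback. The number of switches is $N=\sum_{t=2}^T|A_t\setminus A_{t-1}|$, and the *regret* is

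$$
\mathbb E\Big[\sum_{t=1}^T\langle 1_{A_t},\ell_t\rangle+\lambda N\Big]-\min_{|A|=m}\sum_{t=1}^T\langle 1_A,\ell_t\rangle .
$$

The minimax regrets $\mathcal R_{\rm semi}$ and $\mathcal R_{\rm band}$ are the infima, over randomized agents, of the worst-case regret in the two models. Our bounds depend on

$$
k=K-m,\qquad d=\min\{m,K-m\}.
$$

When $m\le K/2$, we have $d=m$ and $K/2\le k\le K$. Any two actions differ by at most $d$ replacements, so an agent that never switches has regret at most $dT$.

## 3 ALGORITHM

Our algorithm, *compare or bet* (`CoB`), runs mirror descent over blocks of rounds. Its state is a vector $x\in(0,1)^K$ with $\sum_i x_i=m$. We call arm $i$ *low* if $x_i\le1/2$ and *high* otherwise. Let

$$
v_i=\min\{x_i,1-x_i\},\qquad V=\sum_i v_i,\qquad \nu=v/V,\qquad \Gamma=\mathrm{diag}(v)-vv^\top/V .
$$

The quantity $V\le d$ measures how many plays are undecided. Note that $\Gamma\mathbf 1=0$ and that, for any $g\in\mathbb R^K$,

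$$
g^\top\Gamma g=V\,\mathrm{var}_{i\sim\nu}[g_i]=\frac12\sum_{i,j}v_i\nu_j(g_i-g_j)^2. \tag{1}
$$

**Rounding.** For $y\in[0,1]^K$ with $\sum_iy_i=m$, the procedure $\mathrm{Round}(y)$ is systematic sampling (Madow, 1949). It tiles $[0,m)$ by half-open intervals of lengths $y_i$, with the arms that are low in the current state placed first. It then draws a fresh uniform $U\in[0,1)$ and returns the arms whose intervals meet $U+\mathbb Z$. The returned set $A$ has size $m$, satisfies $\mathbb E[1_A]=y$, and contains at most $1+\sum_{i\text{ low}}y_i$ low arms.

**Update.** Let $\psi(s)=-\log s+(1-s)\log(1-s)$. Given a loss estimate $\hat g$ and a learning rate $\eta$, the next state $x'$ is defined by

$$
\psi'(x_i')=\psi'(x_i)-\eta\hat g_i+\tau,\qquad i\in[K], \tag{2}
$$

where $\tau$ is chosen so that $\sum_ix_i'=m$. The solution exists and is unique, because $\psi'$ is an increasing bijection from $(0,1)$ to $\mathbb R$.

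**Anchors.** When $V\ge2$, define

$$
\beta_j=\frac{1-x_j}{1-\nu_j},\qquad x^j=x+\beta_j(e_j-\nu),\qquad z=2x-\sum_j\nu_jx^j .
$$

Since $x^j_j=1$, the set $\mathrm{Round}(x^j)$ always contains arm $j$, which we call the *anchor*. The vector $z$ offsets the average distortion caused by forcing an anchor into the set.

---

**Algorithm 1** Compare or bet (`CoB`).

**Input:** Learning rate $0<\eta\le1/1280$.

Set $x=(m/K)\mathbf 1$, $L_1=\lfloor1/(1280\eta)\rfloor$, and $L_0=\min\{L_1,\,1+\lfloor\sqrt{\lambda/\eta}\rfloor\}$. Repeat until round $T$:

1. Start a *short* block of $L_0$ rounds if $V<2$, and a *long* block of $L_1$ rounds otherwise. Truncate it at round $T$. Let $L$ be its length and $g$ be the sum of its loss vectors.
2. In a short block, play $A=\mathrm{Round}(x)$ throughout and set $\hat g_i=\mathbb 1\{i\in A\}\,g_i/x_i$.
3. In a long block, choose one of the following by a fair coin.
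   - **Compare.** Draw $J\sim\nu$, play $A=\mathrm{Round}(x^J)$ throughout, and set $\hat g_i=2\cdot\mathbb 1\{i\in A\}\,(g_i-g_J)/x_i^J$.
   - **Bet.** Draw a uniform round $s$ of the block. Play $A=\mathrm{Round}(z)$ up to and including round $s$. Compute $\hat\ell_i=\mathbb 1\{i\in A\}\,\ell_{s,i}/z_i$ and
   $$y=\tfrac12(z+1_A)-64\eta L\,\Gamma\hat\ell .$$
   Play one draw of $\mathrm{Round}(y)$ for the rest of the block, and set $\hat g=0$.
4. Update $x$ by (2).

---

All estimates use only observed losses. The next lemma, proved in Appendix A, shows that every call of $\mathrm{Round}$ is valid.

**Lemma 1.** *Let $V\ge2$. Then $x^j$, $z$, and $y$ belong to $[0,1]^K$ and their entries sum to $m$. Moreover, $x_i^j\ge x_i/2$ and $z_i\ge x_i/2$ for all $i,j$.*

## 4 KEY IDEAS

This section analyzes a single block of `CoB` and then introduces the tool for our lower bounds. We write $\mathbb E_b$ for the expectation given the history before the block. The start and length of the block are determined by this history. Since the adversary is oblivious, so are all loss vectors in the block.

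### 4.1 Mirror Descent Bound

Let $D$ be the Bregman divergence of $\Psi(x)=\sum_i\psi(x_i)$. Fix any $u\in(0,1)^K$ with $\sum_iu_i=m$. The following bound is of a standard type, and we prove it in Appendix B.

**Lemma 2.** *If $\eta x_i|\hat g_i|\le1/2$ for all $i$, then*

$$
\langle x-u,\hat g\rangle\le\frac{D(u,x)-D(u,x')}{\eta}+2\eta\sum_iv_ix_i\hat g_i^2 .
$$

The condition holds in every block, because $x_i|\hat g_i|\le4L$ by Lemma 1. Since the divergences telescope, it suffices to bound the *excess loss* of each block,

$$
\Delta=\sum_{t\in\text{block}}\langle1_{A_t}-u,\ell_t\rangle-\frac{D(u,x)-D(u,x')}{\eta}.
$$

### 4.2 Variance Decomposition

With ordinary importance weighting, the last term in Lemma 2 has mean $2\eta\sum_iv_ig_i^2$. This can be of order $\eta dL^2$, which is what limits plain batching. We split it as

$$
\sum_iv_ig_i^2=\underbrace{V\langle\nu,g\rangle^2}_{\text{shared}}+\underbrace{2\sum_{s<t}\ell_t^\top\Gamma\ell_s}_{\text{arm-specific, across rounds}}+\underbrace{\sum_t\ell_t^\top\Gamma\ell_t}_{\text{arm-specific, within rounds}}, \tag{3}
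$$

where $s$ and $t$ range over the block. The last two terms sum to $g^\top\Gamma g$. In a long block, subtracting the loss of the anchor removes the first term, and the bet earns back the second. Only the third remains, and it is linear in $L$.

**Lemma 3.** *In a long block, $\mathbb E_b[\Delta]\le4\eta dL$.*

*Proof.* We start with the estimate. Averaging over the coin, the anchor, and the rounding gives $\mathbb E_b[\hat g]=g-\langle\nu,g\rangle\mathbf 1$. Since $\langle x-u,\mathbf 1\rangle=0$, we get $\mathbb E_b\langle x-u,\hat g\rangle=\langle x-u,g\rangle$. By Lemma 1 and (1),

$$
\mathbb E_b\sum_iv_ix_i\hat g_i^2=2\sum_{i,j}v_i\nu_j\frac{x_i}{x_i^j}(g_i-g_j)^2\le8\,g^\top\Gamma g .
$$

Thus Lemma 2 yields

$$
\langle x-u,g\rangle\le\frac{\mathbb E_b[D(u,x)-D(u,x')]}{\eta}+16\eta\,g^\top\Gamma g. \tag{4}
$$

Next we compute the loss of the agent. If it compares, its expected loss is $\sum_j\nu_j\langle x^j,g\rangle=\langle2x-z,g\rangle$. If it bets, then given $s$, the mean of $1_A$ is $z$ and the mean of $\hat\ell$ is $\ell_s$. So the mean of $1_{A_t}$ is $z$ for $t\le s$ and $z-64\eta L\,\Gamma\ell_s$ for $t>s$. We average over $s$ and the coin, and obtain

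$$
\mathbb E_b\sum_t\langle1_{A_t},\ell_t\rangle=\langle x,g\rangle-32\eta\sum_{s<t}\ell_t^\top\Gamma\ell_s=\langle x,g\rangle-16\eta\,g^\top\Gamma g+16\eta\sum_t\ell_t^\top\Gamma\ell_t. \tag{5}
$$

The terms $g^\top\Gamma g$ in (4) and (5) cancel. Finally, $\ell_t^\top\Gamma\ell_t\le V/4\le d/4$ by (1), because a variable in $[0,1]$ has variance at most $1/4$. ∎

### 4.3 Short Blocks

When $V<2$, there may be no room for an anchor, and we pay for all of (3). However, nearly all plays are decided in this case. Therefore, neither the variance nor the cost of resampling grows with $m$.

**Lemma 4.** *In a short block,*

$$
\mathbb E_b[\Delta]\le4\eta L^2,\qquad\mathbb E_b\Big[\|1_A-x\|_1+\tfrac12\|x-x'\|_1\Big]\le6 .
$$

*Proof.* We have $\mathbb E_b[1_A]=x$, $\mathbb E_b[\hat g]=g$, and $\mathbb E_b\sum_iv_ix_i\hat g_i^2=\sum_iv_ig_i^2\le2L^2$. So the first claim follows from Lemma 2.

For the second claim, $\mathbb E_b\|1_A-x\|_1=2\sum_ix_i(1-x_i)\le2V$. It remains to show that $x_i-x_i'\le v_i$ for all $i$, since then $\frac12\|x-x'\|_1=\sum_i(x_i-x_i')_+\le V$. This is immediate for low arms.

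Take a high arm with $x_i'<x_i$. Because $\hat g\ge0$, we have $\tau\ge0$ in (2), as otherwise all coordinates would decrease. From $\psi'(s)=-1/s-\log(1-s)-1$,

$$
\log\frac{1-x_i'}{1-x_i}\le\psi'(x_i)-\psi'(x_i')\le\eta\hat g_i\le2\eta L\le\log2 .
$$

Hence $x_i-x_i'\le1-x_i=v_i$. ∎

### 4.4 Hierarchical Gaussian Losses

Our lower bounds hide a small gap between arms in shared noise. We use a tree version of the multi-scale random walk of Dekel et al. (2014). Let $h=1+\lceil\log_2T\rceil$ and

$$
W_r=\frac1{\sqrt h}\sum_{j=0}^{h-1}\xi_{j,\lceil r/2^j\rceil},\qquad r\in[T], \tag{6}
$$

where the $\xi_{j,q}$ are independent standard normal variables, one for each dyadic interval. Each $W_r$ is standard normal.

The maximal dyadic subintervals of an interval partition it, and there are at most two of each length. Adding $\delta\sqrt h$ to their variables gives the following property.

> **Shift property.** For any $M$ disjoint intervals in $[T]$ and any $\delta$, some shift of $\xi$ with squared norm at most $2h^2M\delta^2$ adds $\delta$ to $W$ on these intervals and leaves it unchanged elsewhere.

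The next lemma turns such shifts into bounds on information. It allows the shift to be chosen after all actions of the agent are known. The proof is in Appendix C.

**Lemma 5.** *Let $\xi$ be a standard normal vector. An agent makes a bounded number of scalar observations. The $j$-th is $f_j^\top\xi+b_j$ under $P$ and $f_j^\top\xi+b_j+\delta_j$ under $Q$, where $(f_j,b_j,\delta_j)$ is a function of the earlier observations and an independent random seed. Let $H$ consist of the seed and all observations. Suppose that for every $H$, a vector $\theta(H)$ satisfies $f_j^\top\theta(H)=\delta_j$ for all $j$. Then the laws of $H$ satisfy*

$$
\mathrm{KL}(P\,\|\,Q)\le\tfrac12\,\mathbb E_P\|\theta(H)\|_2^2 .
$$

## 5 REGRET BOUNDS

We first bound the regret of `CoB`, then show that the bound is tight, and finally treat bandit feedback. All three theorems hold for every $1\le m<K$, $T\ge2$, and $\lambda\ge0$.

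### 5.1 Semi-Bandit Regret

**Theorem 6 (Semi-bandit upper bound).** *Let $\Lambda=k\log(KT)$. Then*

$$
\mathcal R_{\rm semi}\le C\min\Big\{dT,\ \sqrt{(1+\lambda)\,d\,\Lambda T}+(\lambda\Lambda)^{1/3}T^{2/3}\Big\}.
$$

*If $(1+\lambda)\Lambda\le dT$, the bound is attained by `CoB` with*

$$
\eta=\min\bigg\{\frac1{1280}\sqrt{\frac{\Lambda}{(1+\lambda)dT}},\ \ \frac{(\Lambda/T)^{2/3}}{\lambda^{1/3}}\bigg\},
$$

*where the second entry is $+\infty$ for $\lambda=0$. Otherwise, it is attained by never switching.*

The proof, in Appendix D, sums Lemmas 3 and 4 and counts the switches. The two terms correspond to the two types of blocks. The square-root term comes from long blocks, where many plays are undecided. The $T^{2/3}$ term comes from short blocks, and up to logarithmic factors it is the regret of one single-play problem with $k+1$ arms.

In particular, let $\lambda=1$ and $m\le K/2$. Then the regret is $\tilde O(\sqrt{mKT})$ for all $T\le m^3K$, which is the rate without switching costs. For longer horizons, it is $\tilde O(K^{1/3}T^{2/3})$ regardless of $m$.

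### 5.2 Tightness of the Semi-Bandit Bound

**Theorem 7 (Semi-bandit lower bound).**

$$
\mathcal R_{\rm semi}\ge c\min\Big\{dT,\ \sqrt{(1+\lambda)\,d\,kT}+(\lambda k)^{1/3}\Big(\frac T{\log T}\Big)^{2/3}\Big\}.
$$

Theorems 6 and 7 differ by a factor of $O(\log(KT))$. The proof of Theorem 7 is in Appendix E. For the $T^{2/3}$ term, it ties up $m-1$ plays with arms of zero loss. The agent can still release such a play to compare two other arms, and we show that this is no more efficient than switching.

The freedom to choose any $m$ arms is essential in Theorem 6. Suppose instead that $\lambda=1$ and the agent must choose one arm from each of $m$ classes of size $q=K/m\ge2$. For $T\ge\max\{q,6\}$, Theorem 2 of Dekel et al. (2014) gives a random loss sequence on $q$ arms against which any agent has expected regret at least $q^{1/3}T^{2/3}/(100\log_2T)$, when the first round counts as a switch. Independent copies in the $m$ classes force regret at least $m^{2/3}K^{1/3}T^{2/3}/(100\log_2T)-m$. In that game, the agent cannot bet on one class against another.

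### 5.3 Bandit Regret

**Theorem 8 (Bandit feedback).** *Let $\rho=\min\{dT,\ m\sqrt{dKT}+(\lambda K)^{1/3}(mdT)^{2/3}\}$. Then*

$$
\frac{c\,\rho}{\log^{3/2}T}\le\mathcal R_{\rm band}\le C\rho\sqrt{\log K}.
$$

For $m\le K/2$, the switching term is $(\lambda K)^{1/3}m^{4/3}T^{2/3}$. The upper bound follows by batching, as in Dong and Tan (2024). Our contribution is the lower bound, which shows that this approach is optimal up to logarithmic factors. When only the sum of losses is observed, the shared noise is multiplied by $m$, and the information about an arm is controlled by the number of times that this arm is switched. The proof is in Appendix F.

## 6 RELATED WORK

The closest work is Dong and Tan (2024). Under bandit feedback, they give an upper bound of $\tilde O((\lambda K)^{1/3}m^{4/3}T^{2/3})$ for long horizons and a lower bound of $\tilde\Omega((\lambda K)^{1/3}(mT)^{2/3})$. Theorem 8 raises the latter by $m^{2/3}$. Under semi-bandit feedback, they obtain $\tilde O((\lambda K)^{1/3}(mT)^{2/3})$ by batching a log-barrier algorithm, and state a lower bound of $\tilde\Omega((\lambda mK)^{1/3}T^{2/3})$. Theorem 6 shows that a lower bound of this order cannot hold when all sets of $m$ arms are available. For instance, at $\lambda=1$, $K=3m$, and $T=m^3K$, it would be $\tilde\Omega(m^{10/3})$, while `CoB` has regret $\tilde O(m^3)$.

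For one play, Arora et al. (2012) analyzed batching, Cesa-Bianchi et al. (2013) proved a $T^{2/3}$ lower bound for drifting losses, and Dekel et al. (2014) proved one for bounded losses. Gan (2026) showed that the exact rate for unit costs is $\min\{T,K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)\}$, which is sharper than Theorem 6 at $m=1$. The idea of cancelling the temporal correlation terms of batching by loss-dependent detours is due to that work, and our bets are a multiple-play form of it. There it yields a logarithmic gain. The polynomial gain here comes from combining it with an anchor and with block lengths that depend on $V$. Switching costs have also been studied with feedback graphs (Arora et al., 2019; Cesa-Bianchi et al., 2026), where the agent plays one action and observes its neighbors.

Without switching costs and for $m\le K/2$, the semi-bandit rate is $\sqrt{mKT}$ (Audibert et al., 2014; Lattimore et al., 2018). The use of noise shared by all arms to obtain $\sqrt{m^3KT}$ lower bounds under bandit feedback is due to Cohen et al. (2017), and Ito et al. (2019) extended the bound to multiple plays. Theorem 8 combines this idea with multi-scale noise. Our regularizer combines the log-barrier, used for semi-bandits by Wei and Luo (2018), with the entropy of the complement, used by Zimmert et al. (2019).

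## 7 CONCLUSIONS

We determine the minimax regret of adversarial multiple-play bandits with switching costs, up to logarithmic factors, under both standard feedback models. The two rates differ because of the loss component shared by all arms. With semi-bandit feedback, the agent pays for it once, however many arms it plays. With bandit feedback, each additional play amplifies it.

Two questions remain. The first is the exact logarithmic factors for $m>1$. The second is the semi-bandit rate under other constraints. Section 5.2 shows that uniform and partition matroids of the same rank and size can differ by a factor of $m^{2/3}$, and we do not know the rate for a general matroid.

## A Proof of Lemma 1

All sums equal $m$ because $\mathbf 1^\top(e_j-\nu)=0$ and $\mathbf 1^\top\Gamma=0$.

Since $V\ge2$, we have $\nu_i\le v_i/2\le x_i/2$, and thus $0<\beta_j\le1$. Hence $x_j^j=1$, and $x_i^j=x_i-\beta_j\nu_i\in[x_i/2,x_i]$ for $i\ne j$. Moreover,

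$$
|z_i-x_i|=\nu_i\Big|\beta_i-\sum_j\nu_j\beta_j\Big|\le v_i/2 .
$$

Therefore, $z_i\ge x_i/2$ and $1-z_i\ge v_i/2$.

It remains to consider $y$. Let $\kappa=64\eta L\le1/20$ and $a_i=v_i\hat\ell_i$, so that

$$
y_i=\tfrac12\big(z_i+\mathbb 1\{i\in A\}\big)-\kappa a_i+\kappa\nu_i\sum_ja_j .
$$

From $z_i\ge x_i/2\ge v_i/2$, we get $0\le a_i\le2\cdot\mathbb 1\{i\in A\}$. This gives $y_i\ge0$.

For the upper bound, $A$ contains at most $1+\frac32\sum_{i\text{ low}}v_i$ low arms. A high arm has $z_i\ge1/4$, and so $a_i\le4v_i$. It follows that $\sum_ja_j\le2+4V\le5V$ and

$$
y_i\le\tfrac12(z_i+1)+5\kappa v_i\le1-\frac{v_i}4+\frac{v_i}4=1 .\qquad∎
$$

## B Proof of Lemma 2

By (2), $\langle\mathbf 1,x'-u\rangle=0$, and the three-point identity for Bregman divergences,

$$
\eta\langle x-u,\hat g\rangle=D(u,x)-D(u,x')+\big[\eta\langle x-x',\hat g\rangle-D(x',x)\big].
$$

We bound the bracket one coordinate at a time. Both summands of $\psi$ are convex, so we may drop the divergence of either one.

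For a low arm, keep the divergence of $-\log s$. With $r=x_i'/x_i$ and $a=\eta x_i\hat g_i\ge-1/2$, the contribution is at most

$$
a(1-r)-(r-1-\log r)\le a-\log(1+a)\le a^2=\eta^2v_ix_i\hat g_i^2 ,
$$

where the maximum over $r$ is attained at $1/(1+a)$.

For a high arm, keep the divergence of $(1-s)\log(1-s)$. With $r=(1-x_i')/(1-x_i)$ and $a=\eta\hat g_i\le1$, the contribution is at most

$$
v_i\big[a(r-1)-(r\log r-r+1)\big]\le v_i(e^a-1-a)\le v_ia^2\le2\eta^2v_ix_i\hat g_i^2 ,
$$

where the maximum over $r$ is attained at $e^a$. We sum over $i$ and divide by $\eta$. ∎

## C Proof of Lemma 5

Condition on the seed and denote the observations by $Y_j$. Write $f_j=\sum_{l<j}\alpha_{j,l}f_l+f_j^\perp$, where $f_j^\perp$ is orthogonal to $f_1,\dots,f_{j-1}$. The coefficients and $f_j^\perp$ are determined by the earlier observations.

By induction on $j$, under both measures and given $Y_1,\dots,Y_{j-1}$, the projection of $\xi$ on the orthogonal complement of $f_1,\dots,f_{j-1}$ is standard normal on that subspace. Hence the conditional law of $Y_j-b_j-\sum_{l<j}\alpha_{j,l}(Y_l-b_l)$ is normal with variance $\|f_j^\perp\|_2^2$. Its mean is $0$ under $P$, and under $Q$ it is

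$$
\delta_j-\sum_{l<j}\alpha_{j,l}\delta_l=\langle f_j^\perp,\theta(H)\rangle .
$$

The left-hand side depends only on the past, and the equality holds for every completion $H$ of that past. In particular, the two conditional laws coincide when $f_j^\perp=0$. The chain rule gives

$$
\mathrm{KL}(P\,\|\,Q)=\frac12\,\mathbb E_P\sum_{j:\,f_j^\perp\ne0}\frac{\langle f_j^\perp,\theta(H)\rangle^2}{\|f_j^\perp\|_2^2}.
$$

The vectors $f_j^\perp$ are orthogonal, so Bessel's inequality finishes the proof. ∎

## D Proof of Theorem 6

If $(1+\lambda)\Lambda>dT$, the minimum in the claim equals $dT$, and never switching suffices. So assume that $(1+\lambda)\Lambda\le dT$. Then $\eta\le1/1280$, and the second entry of the minimum is at most $2dT$. It is therefore enough to bound the regret by a multiple of that entry.

### D.1 Losses

Let $A^*$ be a best set in hindsight, $x^\circ=(m/K)\mathbf 1$, and $u=(1-1/T)1_{A^*}+x^\circ/T$. The total loss of $u$ exceeds that of $A^*$ by at most $km/K\le d$.

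Since $\nabla\Psi(x^\circ)$ is a multiple of $\mathbf 1$, we have $D(u,x^\circ)=\Psi(u)-\Psi(x^\circ)$. Moreover, $u_i\ge x_i^\circ$ on $A^*$ and $u_i=x_i^\circ/T$ on the other $k$ arms. Thus

$$
D(u,x^\circ)\le\sum_i\log\frac{x_i^\circ}{u_i}-\sum_i(1-x_i^\circ)\log(1-x_i^\circ)\le k\log T+k\log\frac Kk\le\Lambda .
$$

There are at most $T$ blocks, and the existence and type of each are determined by the preceding history. So we can sum Lemmas 3 and 4 using the tower rule, and get

$$
\mathbb E\sum_{t=1}^T\langle1_{A_t}-1_{A^*},\ell_t\rangle\le\frac\Lambda\eta+d+4\eta dT+4\eta L_0T. \tag{7}
$$

### D.2 Switches

We charge $3d$ switches to each long block, for entering it, changing the set inside it, and leaving it. Every other change occurs between two consecutive short blocks. If these have states $x,x'$ and sets $A,A'$, then

$$
|A'\setminus A|\le\tfrac12\|1_A-x\|_1+\tfrac12\|x-x'\|_1+\tfrac12\|1_{A'}-x'\|_1 .
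$$

These changes are covered by charging $\|1_A-x\|_1+\frac12\|x-x'\|_1$ to each short block. By Lemma 4, this charge has conditional mean at most $6$. Only the last block can be truncated, and so

$$
\mathbb E[N]\le3d\,(T/L_1+1)+6\,(T/L_0+1). \tag{8}
$$

### D.3 Tuning

The block lengths satisfy

$$
1/L_1\le2560\eta,\qquad\eta L_0\le\eta+\sqrt{\lambda\eta},\qquad\lambda/L_0\le\lambda/L_1+\sqrt{\lambda\eta}.
$$

By (7) and (8), the regret is at most

$$
\frac\Lambda\eta+C(1+\lambda)d\,(\eta T+1)+10\sqrt{\lambda\eta}\,T .
$$

The claim follows by substituting $\eta$ and noting that $(1+\lambda)d\le(1+\lambda)\Lambda\le\sqrt{(1+\lambda)d\Lambda T}$. ∎

## E Proof of Theorem 7

Fix an agent and let $R$ be its worst-case regret. For any random losses drawn before the game, $R$ is at least the expected regret against any set chosen as a function of that draw. Below, we reveal to the agent the Gaussian variables from which its observed losses are computed. This only gives it more information.

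### E.1 Preliminaries

The next lemma is used both here and in Appendix F.

**Lemma 9.** *Let $K'\ge2d$, and let $\chi$ contain each element of $[K']$ independently with probability $p=d/(8K')$. For an observation $H$, let $P_i^0$ and $P_i^1$ be its laws given $i\notin\chi$ and $i\in\chi$, and let $\mathrm{KL}_i=\mathrm{KL}(P_i^0\|P_i^1)$. If $\sum_i\mathrm{KL}_i\le K'/32$, then any $d$-subset $S$ of $[K']$ that is a function of $H$ satisfies*

$$
\mathbb E\big[\min\{|\chi|,d\}-|\chi\cap S|\big]\ge d/32 .
$$

*Proof.* By Markov's inequality,

$$
\mathbb E\min\{|\chi|,d\}\ge\sum_i\mathbb P\big(i\in\chi,\ |\chi\setminus\{i\}|<d\big)\ge\tfrac78\,pK' .
$$

By the Pinsker and Cauchy–Schwarz inequalities, $\sum_i\mathrm{TV}(P_i^0,P_i^1)\le K'/8$. The law of $H$ is a mixture of $P_i^0$ and $P_i^1$, and therefore

$$
\mathbb E|\chi\cap S|=p\sum_iP_i^1(i\in S)\le p\sum_i\big[\mathbb P(i\in S)+\mathrm{TV}(P_i^0,P_i^1)\big]\le p\Big(d+\frac{K'}8\Big)\le\tfrac58\,pK' .
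$$

The difference is at least $pK'/4=d/32$. ∎

To bound $\mathrm{KL}_i$, we apply Lemma 5 given $\chi\setminus\{i\}$ and then use the joint convexity of the divergence. We also use that $\mathbb E[Z\mid i\notin\chi]\le2\,\mathbb E[Z]$ for any $Z\ge0$.

Both constructions in this appendix keep the losses constant over *epochs* of length $w=\min\{T,1+\lfloor\lambda/2\rfloor\}$. There are $n=\lfloor T/w\rfloor$ epochs, which cover $nw\ge T/2$ rounds. All later losses are zero. Let $\ell^{(r)}$ be the loss vector in epoch $r$, and $B_r$ be the set played in its first round. A switch inside an epoch saves at most $w-1\le\lambda/2$ in loss relative to keeping $B_r$. Therefore,

$$
\sum_{t=1}^T\langle1_{A_t},\ell_t\rangle+\lambda N\ge w\sum_{r=1}^n\langle1_{B_r},\ell^{(r)}\rangle+\frac\lambda2N. \tag{9}
$$

In what follows, the $\zeta_{r,i}$ are standard normal variables, independent of each other and of all other sources of randomness. Note that $B_r$ is chosen before any $\zeta_{r,i}$ affects the feedback.

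### E.2 Square-Root Term

We show that

$$
R\ge c\min\big\{dT,\sqrt{(1+\lambda)dkT}\big\}, \tag{10}
$$

and may assume that $R\le dT$.

Call the first $K'=k+d\ge2d$ arms *contested*, and give zero loss to the other $m-d$ arms. Every action contains at least $d$ and at most $2d$ contested arms. Draw $\chi$ as in Lemma 9, and for a contested arm $i$ let

$$
X_{r,i}=\zeta_{r,i}-\varepsilon\mathbb 1\{i\in\chi\},\qquad\ell_i^{(r)}=\mathbb 1\{X_{r,i}>0\},\qquad\varepsilon=\frac1{12}\min\bigg\{1,\sqrt{\frac{wk}{dT}}\bigg\}.
$$

Membership in $\chi$ lowers the mean loss of an arm by at least $\varepsilon/3$.

Let $S_r$ be the first $d$ contested arms in $B_r$. We compare the agent to the set formed by the zero-loss arms and $d$ contested arms that include as much of $\chi$ as possible. By (9),

$$
R\ge\frac{\varepsilon w}3\sum_{r=1}^n\mathbb E\big[\min\{|\chi|,d\}-|\chi\cap S_r|\big]+\frac\lambda2\,\mathbb E[N], \tag{11}
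$$

and both terms are nonnegative.

Let $O$ be the number of distinct variables $X_{r,i}$ that the agent observes. If $w=1$, then $O\le2dT$. If $w\ge2$, then $O\le2dn+N$ and $\lambda\ge w$, so (11) gives $\mathbb E[N]\le2dT/w$. In both cases, $\mathbb E[O]\le4dT/w$.

Adding $i$ to $\chi$ has the same effect as shifting each observed $\zeta_{r,i}$ by $-\varepsilon$. By Lemma 5,

$$
\sum_i\mathrm{KL}_i\le\varepsilon^2\,\mathbb E[O]\le4\varepsilon^2dT/w\le K'/32 .
$$

Lemma 9 and (11) now give $R\ge\varepsilon dT/192$. If $w=T$, then $\varepsilon=1/12$. Otherwise, $w\ge(1+\lambda)/3$. In both cases, (10) follows.

### E.3 Switching Term

If $\lambda=0$ or $\lambda k>T$, then $(\lambda k)^{1/3}T^{2/3}\le\sqrt{\lambda kT}$, and the theorem follows from (10). So assume that $0<\lambda k\le T$. Then $w\ge\lambda/2$, and (10) gives $R\ge c\lambda$.

**Construction.** Now the first $k+1$ arms are contested, and the other $m-1$ have zero loss. For $i\in\{0,\dots,k+1\}$, the measure $P_i$ assigns to each contested arm $j$

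$$
X_{r,j}=W_r+\zeta_{r,j}-\varepsilon\mathbb 1\{j=i\},\qquad\ell_j^{(r)}=\tfrac12+\tfrac12\mathbb 1\{X_{r,j}>0\},
$$

where $W$ is defined in (6) and $\varepsilon\le0.1$ is chosen below. Under $P_0$, no arm is favored.

Every action contains a contested arm. Let $I_r$ be the first contested arm in $B_r$, let $F_r$ be the number of other contested arms in $B_r$, and let $F=\sum_rF_r$. Under $P_0$, arms $I_r$ and $1$ have the same expected loss in epoch $r$, and each additional contested arm has loss at least $1/2$. We compare the agent to the zero-loss arms together with arm $1$. By (9),

$$
R\ge\mathbb E_0\Big[\frac w2F+\frac\lambda2N\Big]\ge\frac\lambda4\,\mathbb E_0[F+2N]. \tag{12}
$$

**Information.** Call an epoch *$i$-pure* if $i$ is the only contested arm played in it, and *mixed* if at least two contested arms are played in it. We reproduce the difference between $P_0$ and $P_i$ by a shift with two parts:

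- Shift $W$ by $-\varepsilon$ on the $i$-pure epochs, using the shift property.
- Shift $\zeta_{r,i}$ by $-\varepsilon$ in each mixed epoch $r$ where arm $i$ is played.

This lowers every observation of arm $i$ by $\varepsilon$ and changes no other observation.

Let $N_r$ be the number of switches inside epoch $r$. The number of contested arms played in a mixed epoch is between $2$ and $1+F_r+N_r$, and hence at most $2(F_r+N_r)$. So the second part changes at most $2(F+N)$ coordinates in total over all $i$.

Next take a maximal run of $i$-pure epochs that starts at an epoch $r>1$. Since epoch $r-1$ is not $i$-pure, a switch occurs after its first round and no later than the first round of epoch $r$. These time windows are disjoint for different runs. Hence there are at most $1+N$ runs in total over all $i$. By Lemma 5, (12), and $R\ge c\lambda$,

$$
\sum_{i=1}^{k+1}\mathrm{KL}(P_0\|P_i)\le\varepsilon^2\,\mathbb E_0\big[h^2(1+N)+F+N\big]\le\varepsilon^2h^2\Big(1+\frac{4R}\lambda\Big)\le\frac{C_1\varepsilon^2h^2R}\lambda
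$$

for a universal constant $C_1$.

Choose $\varepsilon=\min\{0.1,\sqrt{\lambda k/(8C_1h^2R)}\}$. Then the sum is at most $k/8$, and Pinsker's inequality gives, for every $r$,

$$
\frac1{k+1}\sum_{i=1}^{k+1}P_i(I_r=i)\le\frac1{k+1}+\frac14\le\frac34 .
$$

**Regret.** Let $\Phi$ be the standard normal distribution function. If $|W_r|\le2$, then $\Phi(W_r)-\Phi(W_r-\varepsilon)\ge\varepsilon/25$. Also, $\mathbb P(|W_r|>2)\le0.05$. The pair $(I_r,W_r)$ is independent of $(\zeta_{r,j})_j$, and so

$$
\mathbb E_i\big[\ell_{I_r}^{(r)}-\ell_i^{(r)}\big]=\tfrac12\,\mathbb E_i\big[\mathbb 1\{I_r\ne i\}\big(\Phi(W_r)-\Phi(W_r-\varepsilon)\big)\big]\ge\frac\varepsilon{50}\big(P_i(I_r\ne i)-0.05\big).
$$

Under $P_i$, we compare the agent to the zero-loss arms together with arm $i$. Averaging (9) over $i\in[k+1]$ gives $R\ge nw\varepsilon/250\ge\varepsilon T/500$.

By the choice of $\varepsilon$, either $R\ge T/5000$ or $R^3\ge c\lambda kT^2/h^2$. Since $\lambda k\le T$ and $h\le C\log T$, both imply $R\ge c(\lambda k)^{1/3}(T/\log T)^{2/3}$. Together with (10), this proves the theorem. ∎

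## F Proof of Theorem 8

### F.1 Upper Bound

We may assume that $\rho<dT$. Bubeck et al. (2012) give a bandit algorithm whose regret in $n$ rounds is $O(\sqrt{nK\log|\mathcal A|})$, for any finite $\mathcal A\subset\mathbb R^K$ and linear losses bounded by $1$ in absolute value on $\mathcal A$. In our game, $\log|\mathcal A|=\log\binom Km\le d\log K$.

Run this algorithm on batches of length $L=\max\{1,\lceil(\lambda^2dT/(m^2K))^{1/3}\rceil\}$, with the batch losses divided by $mL$. The assumption $\rho<dT$ implies $L\le T$. The regret is at most

$$
Cm\sqrt{dKTL\log K}+\lambda dT/L\le C\rho\sqrt{\log K}.
$$

### F.2 Lower Bound

The minimax regret is nondecreasing in $\lambda$, and $\rho=dT$ for all $\lambda\ge T$. So we may assume that $\lambda\le T$. Define

$$
a_1=m\sqrt{\frac K{dT}},\qquad a_2=\Big(\frac{\lambda Km^2}{dT}\Big)^{1/3},\qquad a=\min\{1,\max\{a_1,a_2\}\},
$$

and let $\sigma=1/(16\sqrt h)$ and $\varepsilon=a\sigma/(8h)$. Then $adT\ge\rho/2$ and $a\ge T^{-1/2}$.

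**An unbounded game.** Draw $\chi$ as in Lemma 9 with $K'=K$, independently of $W$. Let $\ell_{t,i}=\frac12+\sigma W_t+b_i$. The offsets $b_i$ and an auxiliary set $S_t$ are defined as follows.

- If $m\le K/2$, then $b_i=-\varepsilon\mathbb 1\{i\in\chi\}$ and $S_t=A_t$.
- If $m>K/2$, then $b_i=\varepsilon\mathbb 1\{i\in\chi\}-\varepsilon|\chi|/m$ and $S_t=[K]\setminus A_t$.

In both cases, $|b_i|\le2\varepsilon\le1/4$, $|S_t|=d$, and the feedback in round $t$ is

$$
m/2+m\sigma W_t-\varepsilon|\chi\cap S_t| .
$$

Fix an agent and extend it arbitrarily to feedback outside $[0,m]$. Its realized regret is

$$
Z=\varepsilon\sum_{t=1}^T\big(\min\{|\chi|,d\}-|\chi\cap S_t|\big)+\lambda N ,
$$

where both terms are nonnegative.

Let $M_i$ be the number of maximal time intervals during which $i\in S_t$, so that $\sum_iM_i=d+N$. Adding $i$ to $\chi$ has the same effect on the feedback as shifting $W$ by $-\varepsilon/(m\sigma)$ on these intervals. By the shift property and Lemma 5,

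$$
\sum_i\mathrm{KL}_i\le\frac{2h^2\varepsilon^2}{m^2\sigma^2}\,\big(d+\mathbb E[N]\big)=\frac{a^2\,(d+\mathbb E[N])}{32m^2}. \tag{13}
$$

We claim that $\mathbb E[Z]\ge\varepsilon dT/32$. Suppose not, and consider two cases.

- If $a\le a_1$, then $a^2(d+\mathbb E[N])\le a_1^2dT=m^2K$.
- Otherwise, $a\le a_2$ and $\lambda>0$. Then $\mathbb E[N]\le\mathbb E[Z]/\lambda\le adT/(2\lambda)$, and so $a^2(d+\mathbb E[N])\le d+m^2K/2\le m^2K$.

In both cases, (13) is at most $K/32$. Then Lemma 9 gives $\mathbb E[Z]\ge\varepsilon dT/32$, a contradiction.

**Clipping.** To obtain losses in $[0,1]$, replace $\sigma W_t$ by its projection on $[-1/4,1/4]$. The realized regret in the clipped game has the same form as $Z$, and so it is nonnegative. When the two games use the same randomness, they coincide unless $\max_t|\sigma W_t|>1/4$. This event has probability at most $2Te^{-8h}$. Since $Z\le2dT^2$, the expected regret in the clipped game is at least

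$$
\frac{\varepsilon dT}{32}-4dT^3e^{-8h}.
$$

We have $\varepsilon\ge2^{-7}h^{-3/2}T^{-1/2}$. Moreover, $h\ge2$, $h^{3/2}\le2^h$, and $T\le2^{h-1}$ imply

$$
2^{15}h^{3/2}T^{5/2}\le2^{12.5+3.5h}\le e^{8h}.
$$

Thus the subtracted term is at most $\varepsilon dT/64$. We conclude that

$$
\mathcal R_{\rm band}\ge\frac{\varepsilon dT}{64}\ge\frac{\rho}{2^{14}h^{3/2}}\ge\frac{c\,\rho}{\log^{3/2}T}.\qquad∎
$$
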